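# Learning Conditional Distributions with Unknown Marginals Is Gaussian Matrix Denoising

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel density machines learn the conditional law of $Y$ given $X$ through the density $g$ of the joint law relative to the product of the marginals. We determine the Gaussian limit of this statistical problem when both marginals are unknown. A sample of $n$ pairs is asymptotically equivalent, in Le Cam's sense, to the two unpaired samples together with one $n\times n$ matrix of independent Gaussian entries. The mean of the matrix is a multiple of the square root of the Sinkhorn scaling of $g$ on the sample grid. The equivalence holds on general measurable spaces, globally over the densities in a kernel ball that are bounded above and away from zero. Our condition on the kernel is sharp up to logarithms, and for Sobolev balls in total dimension $d$ equivalence holds exactly when the smoothness exceeds $d/2$. The main step is a dimension-free equivalence theorem for weighted random permutations.

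## 1 Introduction

Let $(X,Y)$ have joint law $\mathbb Q=g\,(\mathbb P_X\otimes\mathbb P_Y)$. The density $g$ carries all the dependence between $X$ and $Y$, and $g(x,y)\mathbb P_Y(dy)$ is the conditional law of $Y$ given $X=x$. Della Vecchia, Filipović and Schneider (2025) model $g$ as a prior plus an element of a reproducing kernel Hilbert space (RKHS). Their kernel density machine (KDM) turns $3n$ pairs into $n$ draws from the joint law and $n$ draws from the product law. They prove error bounds for this estimator, and a functional central limit theorem at fixed regularization.

This leaves open how much the paired sample says about $g$, and whether the problem itself has a Gaussian limit. The marginals are the obstacle. They may have atoms or singular parts and cannot be estimated in total variation. Conditioning on the two unpaired samples eliminates them, as in Fisher's exact test. What remains is a random permutation, with dependent entries and a permanent in its likelihood.

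We prove that this permutation can be exchanged for the matrix

$$Z_{ij}=2\sqrt{\bar g_{ij}/n}+\xi_{ij},\qquad 1\le i,j\le n. \tag{1}$$

Here the $\xi_{ij}$ are independent standard normal, and $\bar g$ is the matrix $g(x_i,y_j)$ with rows and columns rescaled to have average one. The exchange works in both directions, has vanishing error in total variation, and uses no knowledge of the marginals. For every decision problem with bounded loss, the $n$ observed matches are thus worth exactly as much as independent noisy measurements at all $n^2$ cross pairs.

**Related work.** Nonparametric asymptotic equivalence began with Brown and Low (1996) for regression and Nussbaum (1996) for densities on an interval. Brown et al. (2004) and Ray and Schmidt-Hieber (2018) sharpened the density result, and Brown and Zhang (1998) showed that it fails at smoothness $1/2$. Grama and Nussbaum (1998) treat generalized linear models. Reiß (2008) and Jirak, Meister and Rohde (2026) treat multivariate Gaussian regression. All of these results concern independent observations.

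For permutations, Gaussian limits of single statistics go back to Hoeffding (1951), and Mukherjee (2016) studies estimation in exponential families. McCullagh (2014) and Harchaoui, Liu and Pal (2024) relate permanents to matrix scaling. Bai and Hsing (2005) study the information in unpaired samples. Barvinok (2017) proves that permanents have no zeros near positive matrices; we derive the form of this fact that we need. We know of no earlier nonparametric equivalence theorem for weighted permutations, or for dependence with unknown marginals on general spaces.

Several of our tools are borrowed. Localization by two half-samples follows Nussbaum (1996). Our coupling is a disagreement coupling in the spirit of van den Berg and Maes (1994). Transport along a Gaussian interpolation is used for Wasserstein bounds by Ledoux, Nourdin and Peccati (2015) and Bonis (2020). Stabilization by random rounding appears in Impagliazzo et al. (2022).

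**Contributions.** (i) We bound the Le Cam distance between a weighted random permutation and a Gaussian matrix, for arbitrary features in any dimension. (ii) We deduce global equivalence of the paired sample and (1), uniformly over unknown marginals. (iii) We show that the kernel condition cannot be dropped, and we find the exact Sobolev threshold.

**Organization.** Section 2 defines the two experiments. Section 3 gives the local approximation, and Section 4 the main theorems. Section 5 draws consequences, and Section 6 concludes. Proofs are in the appendix.

## 2 Paired samples and Gaussian matrices: General framework

Let $\mathcal X$ and $\mathcal Y$ be countably generated measurable spaces. Let $\mathcal H$ be a separable RKHS on $\mathcal X\times\mathcal Y$ with measurable kernel $k$ and $\sup_zk(z,z)\le\kappa^2$, and write $k_z=k(\cdot,z)$. Fix a bounded measurable prior $p$ and constants $R>0$ and $0<a<1<b$. A parameter is a triple $(\mathbb P_X,\mathbb P_Y,g)$ with

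$$g=p+h,\qquad \|h\|_{\mathcal H}\le R,\qquad a\le g\le b, \tag{2}$$

such that $g\mathbb P$ has marginals $\mathbb P_X$ and $\mathbb P_Y$, where $\mathbb P=\mathbb P_X\otimes\mathbb P_Y$.

Put $C_{\mathbb P}=\int k_z\otimes k_z\,\mathbb P(dz)$. The maximal leverage, familiar from Nyström sampling (Rudi, Camoriano and Rosasco, 2015), is

$$\mathcal N_\infty(\lambda)=\operatorname*{ess\,sup}_{z\sim\mathbb P}\ \langle k_z,(C_{\mathbb P}+\lambda)^{-1}k_z\rangle_{\mathcal H}.$$

**Standing Assumption.** *The parameter set $\Theta$ consists of triples as above, and one function $\Lambda$ satisfies $\lambda\mathcal N_\infty(\lambda)\le\Lambda(\lambda)$ throughout $\Theta$.*

The choice $\Lambda=\kappa^2$ is always valid. The embedding property of Fischer and Steinwart (2020), with exponent $\alpha<1$, gives $\Lambda(\lambda)=C\lambda^{1-\alpha}$.

Call a positive square matrix *balanced* if all its row and column averages equal one. Each positive square matrix $w$ has a unique balanced rescaling $\bar w_{ij}=e^{\alpha_i+\beta_j}w_{ij}$ (Sinkhorn, 1964). It also defines a law on permutations,

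$$\mu_w(\pi)=\frac{\prod_iw_{i\pi(i)}}{\operatorname{per}w},$$

and $\mu_w=\mu_{\bar w}$.

The experiment $\mathbf E_n$ observes $n$ independent pairs from $g\mathbb P$. Shuffle their second coordinates uniformly at random. The data then consist of the *unpaired samples* $(\boldsymbol x,\boldsymbol y)$ and the permutation $\pi$ that matches $x_i$ with $y_{\pi(i)}$. Given $(\boldsymbol x,\boldsymbol y)$, the permutation has law $\mu_g$, where $g_{ij}=g(x_i,y_j)$.

The experiment $\mathbf G_n$ observes $(\boldsymbol x,\boldsymbol y)$, with the same law, and the matrix (1) in place of $\pi$.

The Le Cam distance $\Delta$ is the infimum of those $\eta$ for which parameter-free Markov kernels carry each experiment to the other with total variation error at most $\eta$ at every parameter. We write $\mathbf N(B)$ for the Gaussian experiment $\mathcal N(Bf,B)$ with parameter $f$. It is equivalent to $\mathcal N(B^{1/2}f,I)$, so

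$$\Delta(\mathbf N(A),\mathbf N(B))\le\|A^{1/2}-B^{1/2}\|\,\sup\|f\|. \tag{3}$$

## 3 Matrix scaling, permanents, and local Gaussian approximation

In this section $n$ is large, and matrices are $m\times m$ with $n/4\le m\le n$. Entries are indexed by $e=(i,j)$, and products and functions of such matrices act entrywise. We use the following notation.

- $|v|_\infty=\max_e|v_e|$ and $\|v\|_2^2=n^{-1}\sum_e|v_e|^2$.
- $\operatorname{mar}(v)$ is the largest absolute row or column average of $v$.
- A matrix is *regular* if its entries lie between positive constants depending only on $a,b$. It is *additive* if it has the form $\alpha_i+\beta_j$.
- $\mathcal P_w$ is the orthogonal projection onto additive matrices for the inner product $\sum_ew_eu_ev_e$.
- Constants $c,C$ depend only on $a,b$, and also on $\kappa,R$ where the kernel is involved. We write $x\lesssim y$ for $x\le C(\log n)^\nu y$ with an absolute exponent $\nu$.

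To handle the nonlinearity of scaling, let $\mathbb A$ be the Banach algebra of functions $\theta\mapsto\sum_{j\ge0}\langle T_j,\theta^{\otimes j}\rangle$ on the unit ball of a Hilbert space. Here the $T_j$ are symmetric Hilbert tensors, and the norm is $\sum_j2^j\|T_j\|$.

**Lemma 3.1.** *Let $w$ be regular and balanced.*

1. *$|\mathcal P_wv|_\infty\le C\operatorname{mar}(wv)$ for every $v$.*
2. *If $v$ is regular, then so is $\bar v$, and $\varphi=\log\bar v-\log v$ satisfies $|\varphi|_\infty\le C\operatorname{mar}(v-1)$. Along a smooth path, $\dot\varphi=-\mathcal P_{\bar v}(\dot v/v)$. In particular, $\log v\mapsto\log\bar v$ is Lipschitz for $|\cdot|_\infty$ on regular matrices.*
3. *Let the entries of $\zeta$ belong to $\mathbb A$, vanish at zero and have norm at most $\delta\le c$. Then the entries of $\log\overline{we^\zeta}-\log w$ belong to $\mathbb A$, vanish at zero and have norm at most $C\delta$.*

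The next lemma compares a permutation with the balanced matrix. Put $N_{ij}=1\{\pi(i)=j\}$.

**Lemma 3.2.** *Let $w$ be regular, $\pi\sim\mu_w$, and $\Psi(\zeta)=\log\mathbb E\exp\sum_e\zeta_eN_e$.*

1. *$\mathbb EN_e=m^{-1}\bar w_e(1+O(1/n))$, uniformly in $e$.*
2. *For some constant $r>0$, $\Psi$ is holomorphic on $|\zeta|_\infty\le r$. The operator norm of $\nabla^2\Psi$ is at most $C/n$ on $|\zeta|_\infty\le r/2$.*
3. *For every real $v$,*
$$\Big|\operatorname{Var}\sum_ev_eN_e-\frac1m\sum_e\bar w_e(v-\mathcal P_{\bar w}v)_e^2\Big|\le Cn^{-1/2}\|v\|_2^2.$$

Part 2 has two consequences that we use repeatedly. The centered sum $\sum_ev_e(N_e-\mathbb EN_e)$ has subexponential norm at most $C(\|v\|_2+|v|_\infty)$. Also, integrating the score along $we^{sv}$ gives

$$\operatorname{TV}(\mu_w,\mu_{we^v})\le C\|v\|_2\qquad\text{for }|v|_\infty\le1. \tag{4}$$

Now let $\psi_e$ be vectors in a Euclidean space, and set $\Phi f=(\langle f,\psi_e\rangle)_e$. For a positive definite $\Sigma$ with $\|\Sigma\|\le n$, define

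$$\Pi_\tau=\Sigma(\Sigma+\tau)^{-1},\qquad \vartheta(\tau)=\min(\tau^{-1/2},n^{3/2}\tau^{-2}),\qquad \|f\|_\Phi=\int_0^\infty|\Phi\Pi_\tau f|_\infty\,\vartheta(\tau)\,d\tau .$$

This seminorm measures the Tikhonov smoothings of $f$ at all levels of regularization.

**Proposition 3.3.** *Let $w$ be regular, $1/n\le\delta\le(\log n)^{-3}$, and $\|\psi_e\|\le C\delta$. Let $\Gamma$ be the covariance of $\sum_e\psi_eN_e$ under $\mu_w$. Assume that $T\succeq\delta I$, that $\Sigma\preceq C(\Gamma+T)$, and that $\|\Phi f\|_2^2\le C\langle f,\Sigma f\rangle$ for all $f$. Then, on any set $\mathfrak F\subseteq\{\|f\|\le2\}$,*

$$\Delta\big((\mu_{we^{\Phi f}})_f,\ \mathbf N(\Gamma+T)\big)\lesssim\delta+\sup_{f\in\mathfrak F}\big(\|f\|_\Phi+\langle f,Tf\rangle^{1/2}\big).$$

The dimension is unrestricted, so the sufficient statistic need not be close to a Gaussian vector in total variation. The proof adds a little noise and builds one diffeomorphism that makes the statistic nearly Gaussian for all $f\in\mathfrak F$. The three results are proved in Appendices A.1–A.3.

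## 4 Global equivalence and error bounds

Our first theorem removes the localization. It assumes nothing about the features except their size.

**Theorem 4.1.** *Let $n\ge2$ and $1/n\le\delta\le a/2$. Let $g^0$ be an $n\times n$ matrix with entries in $[a,b]$, and let $z_{ij}$ be vectors of norm at most $\delta$ in a Hilbert space. Put $g^\theta_{ij}=g^0_{ij}+\langle\theta,z_{ij}\rangle$ for $\|\theta\|\le1$. The Le Cam distance between observing $\pi\sim\mu_{g^\theta}$ and observing the matrix (1) with $g=g^\theta$ is at most*

$$C(\log n)^\nu\,\delta^{1/2},$$

*where $C$ depends only on $a,b$, and $\nu$ is absolute.*

The proof is in Appendix A.4. A kernel ball can be cut into pieces of this form, in such a way that either experiment identifies the correct piece. This gives the main result, proved in Appendix A.5.

**Theorem 4.2.** *There are an absolute exponent $\nu$ and a constant $C=C(a,b,\kappa,R)$ such that, for all $n\ge2$,*

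$$\Delta(\mathbf E_n,\mathbf G_n)\le C(\log n)^\nu\big(\Lambda(n^{-1/8})^{1/4}+n^{-1/16}\big).$$

*In particular, $\mathbf E_n$ and $\mathbf G_n$ are asymptotically equivalent over $\Theta$ if $\Lambda(\lambda)=o(\log^{-4\nu}(1/\lambda))$ as $\lambda\to0$. Both randomizations leave the unpaired samples unchanged, and neither depends on the marginals.*

**Remark 4.3.** Under the embedding property with $\alpha<1$, the distance decays polynomially. We make no claim that the exponents are optimal, or that the randomizations can be computed efficiently.

## 5 Applications

### 5.1 Conditional distribution estimation and independence testing

Composing a procedure with the randomizations gives the following.

**Corollary 5.1.** *Consider any loss with values in $[0,1]$, possibly depending on $n$ and on the marginals. Every procedure in $\mathbf E_n$ has a counterpart in $\mathbf G_n$, and conversely, whose risk differs by at most the bound in Theorem 4.2, uniformly over $\Theta$.*

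The error function of KDM is $\|\hat g-g\|^2_{L^2(\mathbb P)}$, the integrated squared worst-case error of conditional expectations. The corollary transfers its distribution at any normalization. It also transfers the coverage of confidence sets and the power of tests. Under independence, (1) is a constant matrix plus white noise, whatever the marginals. No observations have to be spent on sampling the product law.

### 5.2 The smoothness threshold

Let $\mathcal X=[0,1]^{d_1}$ and $\mathcal Y=[0,1]^{d_2}$, with $d_1,d_2\ge1$ and $d=d_1+d_2$. Fix $c_0\in(0,1]$. Let $\Theta_s$ consist of all triples in which $g$ is continuous, $a\le g\le b$, $\|g-1\|_{H^s}\le R$, and each marginal is at least $c_0$ times Lebesgue measure. The remaining mass of each marginal is arbitrary.

**Theorem 5.2.**

1. *For $s>0$, the experiments $\mathbf E_n$ and $\mathbf G_n$ are asymptotically equivalent over $\Theta_s$ if and only if $s>d/2$.*
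2. *There is a bounded kernel for which equivalence fails under (2), even with known marginals.*

The proof is in Appendix A.6. By part 2, the automatic bound $\Lambda=\kappa^2$ is insufficient. Theorem 4.2 asks only for a logarithmic improvement on it.

## 6 Conclusion

With unknown marginals, learning a conditional distribution in a kernel ball is asymptotically a problem of Gaussian matrix denoising. Given the unpaired samples, the marginals enter only through the grid on which the matrix is observed. The exact power of the logarithm, the exact rate of the Le Cam distance, and the case of unbounded or vanishing densities remain open.

## A Proofs

Throughout, $n$ is large. Small $n$ are covered by enlarging $C$.

### A.1 Proof of Lemma 3.1

*Part 1.* Write $(\mathcal P_wv)_{ij}=\alpha_i+\beta_j$ with $\sum_j\beta_j=0$, and let $W=w/m$. Let $u$ and $u'$ be the vectors of row and column averages of $wv$. The normal equations are $\alpha+W\beta=u$ and $W^\top\alpha+\beta=u'$, so that

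$$(I-W^\top W)\beta=u'-W^\top u.$$

The ordinary matrix product $W^\top W$ is doubly stochastic with entries at least $c/m$. It therefore contracts mean-zero vectors by the factor $1-c$ in the maximum norm. This bounds $\beta$, and then $\alpha$.

*Part 3.* By part 1, the matrix of $\mathcal P_w$ has bounded absolute row sums. Hence it acts boundedly on arrays with entries in $\mathbb A$. For small $\delta$, the map

$$\varphi\mapsto-\mathcal P_w(e^{\zeta+\varphi}-1-\varphi)$$

is a contraction on the additive arrays that vanish at zero and have entries of norm at most $C\delta$. Its fixed point satisfies $\mathcal P_w(e^{\zeta+\varphi}-1)=0$. This says that $we^{\zeta+\varphi}$ is balanced.

*Part 2.* Scaling preserves cross ratios, so $\bar v_{ij}\bar v_{i'j'}\asymp\bar v_{ij'}\bar v_{i'j}$. Averaging over $i',j'$ shows that $\bar v$ is regular. Scaling is smooth by part 3. Differentiating the balance equations gives the formula for $\dot\varphi$, and part 1 gives the Lipschitz property.

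Finally, $v-\mathcal P_1(v-1)$ has unit row and column averages and lies within $C\operatorname{mar}(v-1)$ of $v$. If $\operatorname{mar}(v-1)$ is small, this matrix is regular, and the Lipschitz property bounds $\varphi$. Otherwise the bound is trivial. ∎

### A.2 Proof of Lemma 3.2

*A coupling.* A *state* $\sigma=(I,J)$ consists of equally many rows and columns. It carries the law on perfect matchings with weights $w$. For a set $M$ of entries put $\zeta(M)=\sum_{e\in M}\zeta_e$, and let $F_\sigma(\zeta)$ be the expectation of $e^{\zeta(M)}$ under this law. Write $F$ for the full state, and $F_{-e}$ when the row and column of $e$ are deleted.

Call two states *neighbors* if one arises from the other by replacing a single row or a single column. Consider $(I,J\cup\{j\})$ and $(I,J\cup\{j'\})$. The partners of $j$ and $j'$ have laws proportional to $w_{ij}\operatorname{per}(I\setminus i,J)$ and $w_{ij'}\operatorname{per}(I\setminus i,J)$. Replacing one row changes a permanent by a bounded factor. Hence both laws have point masses of order $1/|I|$.

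Couple the two partners so that they agree with probability at least $c$, and delete the revealed edges. The remaining states are equal or neighbors, and the remaining matchings have the laws of these states. Repeat until the states are equal, and then use a common matching. The number of steps has a geometric tail.

Now let $\sigma'$ be a *child* of $\sigma$, obtained by deleting a row $i$ and a column. Reveal the partner of $i$ in $\sigma$. The remaining state equals $\sigma'$ or is its neighbor, so we can run the coupling. This gives

$$F_{\sigma'}-F_\sigma=\mathbb E[D\,F_{\sigma''}],\qquad D=e^{\zeta(M')}-e^{\zeta(M)}. \tag{5}$$

Here $M$ and $M'$ are the revealed edges, with $|M|=\ell$ and $|M'|=\ell-1$. The state $\sigma''$ lies $\ell-1$ generations below $\sigma'$. Fix $\rho>1$ such that $\mathbb E\rho^{3\ell}\le C$ for all states. If $r$ is small and $|\zeta|_\infty\le r$, then

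$$|D|\le2\ell re^{\ell r}\le Cr\rho^\ell. \tag{6}$$

*Part 1.* Let $\operatorname{per}_{ij}$ be the permanent without row $i$ and column $j$. For $j\ne j'$, the ratio $\operatorname{per}_{ij}/\operatorname{per}_{ij'}$ is the expectation of $w_{lj'}/w_{lj}$, where $l$ is the partner of $j$ in the state without $i,j'$.

Couple this state with its neighbor without $i',j'$. The partner of $j$ can differ only if $j$ is drawn during the coupling. Each of the first $m/2$ steps draws $j$ with conditional probability at most $C/m$. By the geometric tail, the partners differ with probability $O(1/n)$. Thus

$$\operatorname{per}_{ij}\operatorname{per}_{i'j'}=(1+O(1/n))\operatorname{per}_{ij'}\operatorname{per}_{i'j}.$$

The balanced matrix $m\,\mathbb EN_{ij}=mw_{ij}\operatorname{per}_{ij}/\operatorname{per}w$ is therefore a scaling of a matrix with entries $w_{ij}(1+O(1/n))$. Lemma 3.1(2) gives the claim.

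*Part 2.* We show by induction on the size of $\sigma$ that, on $|\zeta|_\infty\le r$,

$$F_\sigma\ne0\quad\text{and}\quad|F_{\sigma'}|\le\rho|F_\sigma|\ \text{ for every child }\sigma'. \tag{7}$$

The empty state has $F_\sigma=1$. The induction hypothesis gives $|F_{\sigma''}|\le\rho^{\ell-1}|F_{\sigma'}|$. By (5) and (6), $|F_\sigma-F_{\sigma'}|\le Cr|F_{\sigma'}|$, which proves (7) for small $r$.

Hence $\Psi$ is holomorphic, and $\partial_e\Psi=(\mathbb EN_e)e^{\zeta_e}F_{-e}/F$ is bounded by $C/n$. Apply Cauchy's estimate in all complex directions $v$ with $|v|_\infty\le1$. It bounds the absolute row sums of $\nabla^2\Psi$ by $C/n$ on the smaller polydisc. By symmetry, this also bounds the operator norm.

*Part 3.* For $|v|_\infty\le1$, let $d_e(s)$ be the difference between $\mathbb EN_e$ under $\mu_{we^{sv}}$ and $(\overline{we^{sv}})_e/m$. For $|s|\le c$, part 1 gives $|d_e|\le C/n^2$. Part 2 and Lemma 3.1(3) give $|d_e''|\le C/n$. Taylor's formula at $s=n^{-1/2}$ then yields $|d_e'(0)|\le Cn^{-3/2}$. Moreover,

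$$d_e'(0)=(\nabla^2\Psi(0)v)_e-m^{-1}\bar w_e(v-\mathcal P_{\bar w}v)_e.$$

This is a symmetric linear map of $v$, and its absolute row sums are at most $Cn^{-3/2}$. Its operator norm obeys the same bound. ∎

### A.3 Proof of Proposition 3.3

"Transform" means Laplace transform. We write $\int$ for integration over $\tau\in(0,\infty)$, and use

$$\|\Sigma^{3/2}(\Sigma+\tau)^{-2}\|\le\vartheta(\tau),\qquad\int\min(1,\delta/\sqrt\tau)\,\vartheta(\tau)\,d\tau\lesssim\delta. \tag{8}$$

*Step 1: expansion of minors.* A state with $d$ deleted rows is joined to the full state by a chain of $d$ parent–child links. Summing (5) along the chain expresses $F_\sigma$ as $F$ plus $d$ terms $\mathbb E[DF_{\sigma''}]$. Start from $F_{-e}$ and substitute this identity $K$ times. We obtain

$$F_{-e}=F\sum_{l<K}\sum_{t\in\Omega_l}c_tD_t+\sum_{t\in\Omega_K}c_tD_tF_{\sigma_t}. \tag{9}$$

Here $\Omega_l$ is finite, $c_t\ge0$, and $D_t$ is a product of $l$ factors $D$ whose lengths $\ell$ sum to $\ell_t$. Each term has an associated state $\sigma_t$ with $d_t$ deleted rows. Since $\sum_{j<d}\mathbb E\rho^{2\ell+j+\ell}\le C_1\rho^d$, induction gives

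$$\sum_{t\in\Omega_l}c_t\rho^{2\ell_t+d_t}\le\rho\,C_1^l. \tag{10}$$

Choose $K$ and $K'$ of order $\log n$ with $2^{-K}+\rho^{-K'}\le n^{-21}$. Let $q_e$ be the sum of $c_tD_t$ over the terms with $l<K$ and $\ell_t\le K'$. After shrinking $r$, the bounds (6), (7) and (10) give

$$|q_e-F_{-e}/F|\le n^{-20}\quad\text{on }|\zeta|_\infty\le r.$$

Everywhere, $|q_e(\zeta)|\le n^Ce^{K'|\zeta|_\infty}$.

For $s\in[0,1]$ define the entire function

$$a_s(\zeta)=\sum_e\zeta_e(\mathbb EN_e)\big(e^{s\zeta_e}q_e(s\zeta)-1\big)-s\,\zeta^\top\nabla^2\Psi(0)\zeta.$$

On the polydisc it differs by $O(n^{-19})$ from

$$\partial_s\big[\Psi(s\zeta)-s\,\zeta^\top\nabla\Psi(0)-\tfrac12s^2\zeta^\top\nabla^2\Psi(0)\zeta\big].$$

The Hessian of this expression is $\partial_s[s^2(\nabla^2\Psi(s\zeta)-\nabla^2\Psi(0))]$. Lemma 3.2(2) and Cauchy's estimate therefore give

$$\|\nabla^2a_s(\zeta)\|\le\begin{cases}C|\zeta|_\infty/n+n^{-16},&|\zeta|_\infty\le r/4,\\ n^Ce^{(K'+2)|\zeta|_\infty},&\text{for all }\zeta.\end{cases} \tag{11}$$

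*Step 2: interpolation.* Put $S=\sum_e\psi_e(N_e-\mathbb EN_e)$ and $V_s=T+(1-s^2)\Gamma$. Under $\mu_w$, let $p_s$ be the density of $sS$ plus independent $\mathcal N(0,V_s)$ noise. Let $L_s$ be its transform, and set $p_s^f=e^{\langle f,\cdot\rangle}p_s/L_s(f)$.

The family $(p_0^f)$ is $\mathbf N(\Gamma+T)$. The family $(p_1^f)$ is the law of a sufficient statistic for $\pi\sim\mu_{we^{\Phi f}}$ together with an independent $\mathcal N(Tf,T)$ variable. The latter is within $\langle f,Tf\rangle^{1/2}$ of $\mathcal N(0,T)$ in total variation. So it suffices to compare $(p_0^f)$ and $(p_1^f)$.

With $\bar s=1-s+n^{-2}$, the assumptions give

$$V_s\succeq\delta I,\qquad V_s\succeq c\,\bar s\,\Sigma. \tag{12}$$

Write $\zeta=\Phi u$. Differentiation yields $\partial_sL_s(u)=a_s(\zeta)L_s(u)+R_s(u)$, where

$$R_s(u)=\frac{L_s(u)}{F(s\zeta)}\sum_e\zeta_e(\mathbb EN_e)e^{s\zeta_e}(F_{-e}-q_eF)(s\zeta).$$

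The quotient in front is the transform of a Gaussian law with covariance $V_s$.

We claim that $u\mapsto R_s(f+u)/L_s(f)$ is the transform of a function with $L^1$ norm at most $n^{-18}$. Insert (9). By (12), we may split off $K+1$ convolution factors $\mathcal N(0,\delta I/(K+1))$ from the Gaussian. After the shift by $f$, the factors are bounded as follows.

- Each $D$ is the transform of a difference of two point masses. Their weights are $e^{O(\ell\delta)}$ and their distance is $O(\ell\delta)$. Convolved with one Gaussian factor, the difference has $L^1$ norm at most $C\sqrt{\delta K}\rho^\ell\le\rho^\ell/(2C_1)$.
- The factor $\zeta_ee^{s\zeta_e}$, applied to one more Gaussian factor, has $L^1$ norm at most $C$.
- By (7), $F_{\sigma_t}(s\Phi(f+u))/F(s\Phi f)$ is the transform of a positive measure of mass at most $\rho^{d_t}$. With $F$ in place of $F_{\sigma_t}$, the mass is one.

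Every term of $F_{-e}-q_eF$ has $l=K$ or $\ell_t>K'$. By (10), the total norm is at most $Cn(2^{-K}+\rho^{-K'})$. This proves the claim.

*Step 3: transport.* Define

$$U_s(u)=\int\Sigma(\Sigma+\tau)^{-2}\Phi^\top\nabla a_s(\Phi\Pi_\tau u)\,d\tau.$$

Since $\partial_\tau\Pi_\tau=-\Sigma(\Sigma+\tau)^{-2}$ and $a_s(0)=0$, we have $\langle u,U_s(u)\rangle=a_s(\Phi u)$.

The function $U_s$ is the transform of a real vector-valued distribution with compact support. Thus $U_sL_s$ is the transform of a smooth field $J_s$. This field and its derivatives have Gaussian decay, uniformly in $s$. The velocity $b_s=J_s/p_s$ does not depend on $f$.

Up to an $L^1$ error of $2n^{-18}$, the function $\partial_sp_s^f+\operatorname{div}(b_sp_s^f)$ has transform $Q(u)L_s(f+u)/L_s(f)$, where

$$\begin{aligned}Q(u)&=a_s(\Phi(f+u))-a_s(\Phi f)-\langle u,U_s(f+u)\rangle\\&=\langle f,U_s(f+u)-U_s(f)\rangle.\end{aligned}$$

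This is the transform of $Q(-\nabla)p_s^f$.

*Step 4: the transport error.* Let $\phi$ be the $\mathcal N(0,V_s)$ density, and let $G$ be a circular complex Gaussian vector with covariance $V_s^{-1}$. The density $p_s^f$ is a convolution of $\phi$ with a probability measure. Hence

$$\|Q(-\nabla)p_s^f\|_{L^1}^2\le\Big\|\frac{Q(-\nabla)\phi}{\phi}\Big\|_{L^2(\phi)}^2=\mathbb E|Q(G)|^2\le\mathbb E\|V_s^{-1/2}\nabla Q(G)\|^2. \tag{13}$$

The equality is the isometry of Bargmann (1961). For two exponentials $e^{\langle u,x\rangle}$ and $e^{\langle u,x'\rangle}$, both inner products equal $e^{\langle x,V_s^{-1}x'\rangle}$. Our $Q$ arises from exponentials by differentiating and integrating in $x$. The last inequality follows from $Q(0)=0$ and the orthogonality of monomials in $V_s^{1/2}G$.

With $\zeta_\tau=\Phi\Pi_\tau(f+G)$, we have

$$\nabla Q(G)=\int\Pi_\tau\Phi^\top\nabla^2a_s(\zeta_\tau)\,\Phi\Sigma(\Sigma+\tau)^{-2}f\,d\tau.$$

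By assumption, $\Phi\Sigma^{-1/2}$ has Euclidean operator norm at most $C\sqrt n$. By (8), (12) and Minkowski's inequality, the square root of the right side of (13) is at most

$$C\bar s^{-1/2}\int n\,\big(\mathbb E\|\nabla^2a_s(\zeta_\tau)\|^2\big)^{1/2}\vartheta(\tau)\,d\tau.$$

By (12), each entry of $\Phi\Pi_\tau G$ has variance at most $C\min(\delta,\delta^2/(\bar s\tau))$. Also $|\Phi\Pi_\tau f|_\infty\le C\delta$. Thus $|\zeta_\tau|_\infty>r/4$ has probability at most $n^2e^{-c/\delta}$. The second bound in (11) has fourth moment at most $n^C$, because $\delta K'^2\le1$. By Cauchy–Schwarz, this event contributes less than any power of $1/n$. The first bound in (11) now gives

$$n\,\big(\mathbb E\|\nabla^2a_s(\zeta_\tau)\|^2\big)^{1/2}\lesssim|\Phi\Pi_\tau f|_\infty+\bar s^{-1/2}\min(1,\delta/\sqrt\tau)+n^{-15}.$$

Using (8) and $\int_0^1\bar s^{-1}ds\le C\log n$, we conclude that

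$$\int_0^1\|\partial_sp_s^f+\operatorname{div}(b_sp_s^f)\|_{L^1}\,ds\lesssim\|f\|_\Phi+\delta. \tag{14}$$

*Step 5: the randomization.* Multiply $b_s$ by a smooth cutoff equal to one on a large ball. By the decay of $J_s$, the left side of (14) changes arbitrarily little, uniformly over $\|f\|\le2$.

The truncated field generates diffeomorphisms $\Xi_s$. Differentiating $p_s^f(\Xi_s)\det\nabla\Xi_s$ in $s$ shows that (14) bounds the $L^1$ distance between $p_1^f$ and the image of $p_0^f$ under $\Xi_1$. The inverse map has the same error. ∎

### A.4 Proof of Theorem 4.1

We may assume $\delta\le(\log n)^{-3}$, since the bound is otherwise trivial. Put $\omega=n^{-1/2}\log n$.

For positive semidefinite $A$ and $B$, let $\epsilon(\tau)=\|(A+\tau)^{-1/2}(A-B)(A+\tau)^{-1/2}\|$. The resolvents $(A+\tau)^{-1}$ and $(B+\tau)^{-1}$ differ in norm by at most $\min(1,2\epsilon(\tau))/\tau$. The integral formula for the square root therefore gives

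$$\|A^{1/2}-B^{1/2}\|\le\int_0^\infty\min(1,\epsilon(\tau))\,\tau^{-1/2}d\tau. \tag{15}$$

*Step 1: linearization.* Let $w^\theta$ be the balanced scaling of $g^\theta$. Apply Lemma 3.1(3) with $\zeta=\log(g^\theta/g^0)$. For $\gamma\in\{1,1/2\}$, the entries of $(w^\theta)^\gamma-(w^0)^\gamma$ have $\mathbb A$-norm at most $C\delta$. Pairing $\bigoplus_{j\ge1}2^jT_j$ with $\bigoplus_{j\ge1}2^{-j}\theta^{\otimes j}$, we obtain

$$(w^\theta)^\gamma=(w^0)^\gamma+\Phi f(\theta),\qquad\|f(\theta)\|\le1,\quad\|\psi_e\|\le C\delta. \tag{16}$$

Project $f(\theta)$ onto the span of the $\psi_e$, which has dimension at most $n^2$. On this span put $\Sigma=n^{-1}\sum_e\psi_e\otimes\psi_e$. These objects depend on $\gamma$, which we suppress.

*Step 2: splitting the permutation.* Draw independent fair signs $\varepsilon_i$, and let $I_\pm=\{i:\varepsilon_i=\pm1\}$. The *split* $\mathcal S$ consists of the two blocks $I_\pm\times\pi(I_\pm)$. Given $\mathcal S$, the two restrictions $\pi_\pm$ are independent weighted permutations.

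For a block $\mathcal D$ with $m$ rows, let $w^\theta e^{\varphi^\theta}$ be the balanced scaling of $w^\theta|_{\mathcal D}$. Put $\Sigma_{\mathcal D}=(2/n)\sum_{e\in\mathcal D}\psi_e\otimes\psi_e$. Call $\mathcal S$ *good for $\theta$* if, for both blocks and both $\gamma$,

$$|m/n-1/2|\le\omega,\qquad|\varphi^\theta|_\infty\le C\omega,\qquad|\varphi^\theta-\varphi^0|_\infty\le C\delta\omega, \tag{17}$$

$$\|\Sigma_{\mathcal D}^{1/2}-(\Sigma/2)^{1/2}\|\le\sqrt\delta. \tag{18}$$

**Lemma A.1.** *Under $\theta$, the split fails to be good for $\theta$ with probability $\lesssim\sqrt\delta$. The laws of $\mathcal S$ under $\theta$ and under $0$ have total variation distance $\lesssim\delta$.*

*Proof.* Put $v=w^\theta-w^0$ and $w_s=w^0+sv$ for $s\in[0,1]$. Both $v$ and $w^0-1$ have zero row and column sums. Condition on any value of $\pi$. By Hoeffding's inequality for the signs, outside probability $n^{-10}$ both blocks satisfy

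$$|m/n-1/2|\le\omega,\qquad\operatorname{mar}((w^0-1)|_{\mathcal D})\le C\omega,\qquad\operatorname{mar}(v|_{\mathcal D})\le C\delta\omega.$$

On this event, let $w_se^{\varphi_s}$ be balanced on $\mathcal D$. Lemma 3.1 gives $|\varphi_s|_\infty\le C\omega$ and

$$|\dot\varphi_s|_\infty\le C\operatorname{mar}(ve^{\varphi_s})\le C\delta\omega.$$

This proves (17).

For (18), apply (15) with $A=\Sigma/2$ and $B=\Sigma_{\mathcal D}$. For $e=(i,\pi(l))$, set

$$M_{il}=(2n)^{-1}(A+\tau)^{-1/2}(\psi_e\otimes\psi_e)(A+\tau)^{-1/2}.$$

Then

$$\epsilon(\tau)=\Big\|\sum_{i,l}(\pm\varepsilon_i\pm\varepsilon_l+\varepsilon_i\varepsilon_l)M_{il}\Big\|,\qquad\sum_{i,l}M_{il}\preceq I,\qquad\|M_{il}\|_{\rm HS}\le\frac{C\delta^2}{n\tau}.$$

For symmetric matrices $B_i$ of dimension $d$, we have $\mathbb E\|\sum\varepsilon_iB_i\|\le(2\log(2d)\|\sum B_i^2\|)^{1/2}$ (Tropp, 2015, Chapter 4). So the linear terms have expected norm $\lesssim\delta/\sqrt\tau$. The diagonal of the quadratic term has norm at most $C\delta^2/\tau$. Its off-diagonal part has expected squared Hilbert–Schmidt norm at most $C\delta^4/\tau^2$.

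Hence $\mathbb E\epsilon(\tau)\lesssim\delta/\sqrt\tau$ for $\tau\ge\delta^2$. For $\tau\ge n^2$ use instead $\epsilon(\tau)\le Cn\delta^2/\tau$. The left side of (18) thus has expectation $\lesssim\delta$, and Markov's inequality applies.

For the second assertion, let $\pi\sim\mu_{w_s}$ and $U=\sum_e(v/w_s)_eN_e$. The score of $\mathcal S$ with respect to $s$ is $\mathbb E[U\mid\mathcal S]-\mathbb EU$. On the Hoeffding event, Lemma 3.2(1) gives

$$\mathbb E[U\mid\mathcal S]=\sum_{\mathcal D}\frac1m\sum_{e\in\mathcal D}v_e\big(1+(\varphi_s)_e+O(\omega^2)\big)+O(\delta).$$

Because $\varphi_s$ is additive, its contribution is at most $Cn\omega\operatorname{mar}(v|_{\mathcal D})\lesssim\delta$. The $O(\omega^2)$ term also contributes $\lesssim\delta$. Since $v$ has zero margins,

$$\sum_{e\in\mathcal D}v_e=\frac14\sum_{i,l}\varepsilon_i\varepsilon_lv_{i\pi(l)},$$

which has $L^2$ norm at most $Cn\delta$. Off the event, $|U|\le Cn\delta$. The score therefore has $L^1$ norm $\lesssim\delta$. Integrating over $s$ completes the proof. ∎

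In Steps 3–5 we fix $\mathcal S$ and restrict to the parameters for which it is good. For each block, let $Z_\pm$ be the Gaussian matrix with mean $2(w^\theta e^{\varphi^\theta}/m)^{1/2}$ and independent standard noise. Note that (18) implies $\Sigma\preceq C(\Sigma_{\mathcal D}+\delta)$.

*Step 3: preliminary estimators.* We claim that the data of one block yield an estimator $\hat\theta$ with

$$\mathbb E\|f(\hat\theta)-f(\theta)\|_\Phi\lesssim\delta. \tag{19}$$

For a permutation take $\gamma=1$ and $O_e=N_e$. For a Gaussian block take $\gamma=1/2$ and $O_e=Z_e/(2\sqrt m)$. In both cases, $\mathbb EO_e=(2/n)(w_e^\theta)^\gamma(1+O(\omega))$. Write $f=f(\theta)$ and

$$\sum_{e\in\mathcal D}\psi_e\Big(O_e-\frac2n(w_e^0)^\gamma\Big)=\Sigma_{\mathcal D}f+\eta.$$

For a fixed vector $u$, put $v=(\Phi u)|_{\mathcal D}$. The variable $\langle u,\eta\rangle$ has mean $O(\sqrt n\,\omega\|v\|_2)$. Its centered version has subexponential norm at most $C(\|v\|_2+|v|_\infty)$.

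Put $B=\Sigma_{\mathcal D}+\delta$, and consider the ridge estimator $\tilde f=B^{-1}(\Sigma_{\mathcal D}f+\eta)$. For any entry $e$ of the full matrix, let $u=B^{-1}\Pi_\tau\psi_e$. Then

$$(\Phi\Pi_\tau(\tilde f-f))_e=\langle u,\eta\rangle-\delta\langle u,f\rangle,\qquad\|B^{1/2}u\|\le C\min(1,\delta/\sqrt\tau).$$

Each of $\|v\|_2$, $|v|_\infty$ and $\delta|\langle u,f\rangle|$ is at most $C\|B^{1/2}u\|$. Taking the maximum over $e$ costs a logarithm. By (8), $\mathbb E\|\tilde f-f\|_\Phi\lesssim\delta$.

Choose $\hat\theta$ to minimize $\|f(\hat\theta)-\tilde f\|_\Phi$ up to $\delta$, over a countable set of parameters with dense $f$-values. This proves (19).

*Step 4: replacing one block.* Fix either $\gamma$, a block $\mathcal D$, and a center $\hat\theta$. Consider the parameters for which $f=f(\theta)-f(\hat\theta)$ satisfies $\|f\|_\Phi\le\sqrt\delta$. We show that on this set the permutation and the Gaussian matrix of $\mathcal D$ are at Le Cam distance $\lesssim\sqrt\delta$.

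The entrywise identity

$$(\Phi f)^2=2\int_0^\infty(\Phi\Pi_\tau f)\,(\Phi\Sigma(\Sigma+\tau)^{-2}f)\,d\tau$$

and (8) give $\|(\Phi f)^2\|_2\le C\sqrt\delta$.

Let $\hat w$ and $\hat we^v$ be the balanced block matrices at $\hat\theta$ and $\theta$. Define $\Phi'$ by the features $\psi_e'=\psi_e/(\gamma(w_e^{\hat\theta})^\gamma)$ for $e\in\mathcal D$. By (16) and (17), $v=\Phi'f+O((\Phi f)^2+\delta\omega)$. Hence

$$\|v-\Phi'f\|_2+\|v^2\|_2\lesssim\sqrt\delta. \tag{20}$$

By (4) and (20), we may replace the permutation law by $\mu_{\hat we^{\Phi'f}}$. Expanding $e^{v/2}$, we may likewise replace the Gaussian block by $\mathbf N(A)$. Here $A$, and a further operator $W$, are defined by

$$\langle u,Au\rangle=\frac1m\sum_{e\in\mathcal D}\hat w_e(\Phi'u)_e^2,\qquad\langle u,Wu\rangle=\frac1m\sum_{e\in\mathcal D}\hat w_e(\mathcal P_{\hat w}\Phi'u)_e^2.$$

Both block matrices are balanced, so $\mathcal P_{\hat w}(e^v-1)=0$. Together with (20), this gives $\langle f,Wf\rangle\lesssim\delta$.

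Let $\Gamma$ be the covariance of $\sum_e\psi_e'N_e$ under $\mu_{\hat w}$. Lemma 3.2(3) yields

$$-Cn^{-1/2}A\preceq\Gamma+W-A\preceq Cn^{-1/2}A. \tag{21}$$

Set $T=W+\delta$. Then $\Sigma\preceq C(\Gamma+T)$ by (18) and (21), and $\|f\|_{\Phi'}\le C\|f\|_\Phi$. Proposition 3.3 places the permutation within $\lesssim\sqrt\delta$ of $\mathbf N(\Gamma+T)$.

For the pair $A$ and $\Gamma+W$, (21) gives $\epsilon(\tau)\le Cn^{-1/2}\|A\|/(\|A\|+\tau)$. Since $\|A\|\le Cn\delta^2$, (15) implies

$$\|(\Gamma+T)^{1/2}-A^{1/2}\|\le\sqrt\delta+Cn^{-1/2}\|A\|^{1/2}\le C\sqrt\delta.$$

The assertion of this step follows from (3).

*Step 5: replacing and merging both blocks.* Compute $\hat\theta$ from $\pi_+$, which is independent of the data in the other block. By (19) and Markov's inequality, the true parameter lies in the set of Step 4 except with probability $\lesssim\sqrt\delta$. We can therefore pass between $(\pi_+,\pi_-)$ and $(\pi_+,Z_-)$ in both directions. With an estimator computed from $Z_-$, we pass in the same way between $(\pi_+,Z_-)$ and $(Z_+,Z_-)$. Each error is $\lesssim\sqrt\delta$.

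Now take $\gamma=1/2$, and subtract from $Z_\pm$ its mean at $\theta=0$. By (16) and (17), the remaining mean is $2\sqrt{2/n}\,(\Phi f(\theta))|_{\mathcal D}$, up to a Euclidean error $C\sqrt n\,\delta\omega\lesssim\delta$. Thus each Gaussian block is within $\lesssim\delta$ of $\mathbf N(4\Sigma_{\mathcal D})$. By (3) and (18), it is within $\lesssim\sqrt\delta$ of $\mathbf N(2\Sigma)$.

Two independent copies of $\mathbf N(2\Sigma)$ are equivalent to $\mathbf N(4\Sigma)$. By (16), this is equivalent to the full matrix (1).

*Step 6: removing the split.* Given $\pi$, draw the signs and apply the kernel of Step 5 for the resulting split. Given the matrix (1), draw an independent split from its law under $\theta=0$ and apply the reverse kernel. By Lemma A.1, both errors are $\lesssim\sqrt\delta$. ∎

### A.5 Proof of Theorem 4.2

Put $\lambda=n^{-1/8}$, and keep $\omega=n^{-1/2}\log n$. For $e=(i,j)$ write $k_e=k_{(x_i,y_j)}$. Set $\hat C=n^{-2}\sum_ek_e\otimes k_e$ and $\|u\|_n^2=\langle u,\hat Cu\rangle$. Call $h$ *admissible* if $\|h\|_{\mathcal H}\le R$ and the matrix of $g=p+h$ satisfies $a\le g\le b$ and $\operatorname{mar}(g-1)\le\omega$.

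*Step 1: the sample grid.* Index the observations as they were before shuffling. Given $X_i$, the variables $g(X_i,Y_j)$ with $j\ne i$ are independent and have mean one. The same holds for columns. By Hoeffding's inequality, the true $h$ is admissible outside probability $1/n$.

Off-diagonal summands of $\hat C$ have mean $C_{\mathbb P}$, and summands with disjoint index sets are independent. Hence $\mathbb E\|\hat C-C_{\mathbb P}\|_{\rm HS}^2\le C/n$. It follows that $\hat C+\lambda\succeq(C_{\mathbb P}+\lambda)/2$ outside probability $Cn^{-3/4}$. Every grid point has law $\mathbb P$ or $g\mathbb P$. So on this event, almost surely,

$$\max_e\lambda\langle k_e,(\hat C+\lambda)^{-1}k_e\rangle\le2\Lambda(\lambda). \tag{22}$$

Fix a grid satisfying (22). We compare the two conditional experiments over all admissible $h$.

*Step 2: a rough estimator.* In the permutation experiment take $O_e=N_e$ and $\gamma=1$. In the Gaussian experiment take $O_e=Z_e/(2\sqrt n)$ and $\gamma=1/2$. Lemmas 3.1 and 3.2 show that $\mathbb EO_e=n^{-1}g_e^\gamma(1+O(\omega))$, and that the covariance of $O$ has norm at most $C/n$. Therefore

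$$\mathbb E\Big\|\frac1n\sum_ek_eO_e-\frac1{n^2}\sum_ek_eg_e^\gamma\Big\|_{\mathcal H}\le C\omega.$$

Choose an admissible $\hat h$, from a countable dense set, so that $\hat g=p+\hat h$ minimizes this norm up to $\omega$. Then $\mathbb E\|n^{-2}\sum_ek_e(\hat g_e^\gamma-g_e^\gamma)\|_{\mathcal H}\le C\omega$. Take the inner product with $\hat h-h$ and use $(\hat g-g)(\hat g^\gamma-g^\gamma)\ge c(\hat g-g)^2$. This gives

$$\mathbb E\|\hat h-h\|_n^2\le C\omega.$$

*Step 3: random rounding.* Let $(\sigma_l,u_l)_{l\le d}$ be the eigenpairs of $\hat C$ with $\sigma_l>\lambda$, so that $d\le\kappa^2/\lambda$. Partition the admissible set by rounding the coordinates $\sqrt{\sigma_l}\langle h,u_l\rangle$ to a lattice of mesh $\sqrt{\lambda/d}$. If $d=0$, use a single cell. In each coordinate, shift the lattice uniformly over $n$ equally spaced offsets, independently of the data.

The probability that $h$ and $\hat h$ lie in different cells is at most

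$$d\lambda^{-1/2}\,\mathbb E\|\hat h-h\|_n+d/n\lesssim n^{-1/16}.$$

Thus either experiment identifies the cell of $h$, and this cell does not depend on $\pi$ or $Z$.

Fix an element $h_0$ in each cell. For $h$ in the same cell, $u=h-h_0$ satisfies $\|u\|_n^2\le\lambda+4R^2\lambda$. Put $t=(1+8R^2)\lambda$ and

$$\theta=t^{-1/2}(\hat C+\lambda)^{1/2}u,\qquad z_e=t^{1/2}(\hat C+\lambda)^{-1/2}k_e.$$

Then $\|\theta\|\le1$ and $u(x_i,y_j)=\langle\theta,z_{ij}\rangle$. By (22), $\|z_e\|\le C\Lambda(\lambda)^{1/2}$.

Theorem 4.1 applies to each cell with $\delta=\max(C\Lambda(\lambda)^{1/2},1/n)$, unless $\delta>a/2$, in which case the claim is trivial. Use the randomization of the estimated cell. In both directions, the error is $\lesssim\Lambda(\lambda)^{1/4}+n^{-1/16}$.

*Step 4: measurability.* Take a finite $\eta$-net of $[a,b]^{n\times n}$. Choose $\eta$ so small that both conditional laws change by at most $1/n$ when the matrix moves by $\eta$. Replace the set of admissible matrices by the net points at distance at most $\eta$ from it. This changes the Le Cam distance by at most $2/n$.

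The resulting subset of the net is a Borel function of the Gram matrix of the $k_e$ and the values of $p$ on the grid. It takes finitely many values. For each value, choose randomizations that are optimal up to $1/n$. These depend measurably on $(\boldsymbol x,\boldsymbol y)$ and do not involve the marginals.

Integrating over the unpaired samples, and adding the exceptional probabilities from Step 1, proves the theorem. ∎

### A.6 Proof of Theorem 5.2

*Sufficiency.* Let $s>d/2$ and $\alpha=d/(2s)$. The space $H^s$ has a bounded kernel, and Sobolev interpolation gives $\|h\|_\infty\le C\|h\|_{H^s}^\alpha\|h\|_{L^2}^{1-\alpha}$. Since $\mathbb P$ is at least $c_0^2$ times Lebesgue measure,

$$\mathcal N_\infty(\lambda)\le\sup_{h\ne0}\frac{\|h\|_\infty^2}{\|h\|_{L^2(\mathbb P)}^2+\lambda\|h\|_{H^s}^2}\le C\lambda^{-\alpha}.$$

Here $C$ depends on $s,d,c_0$. Theorem 4.2 applies.

*Necessity.* Let $s\le d/2$, and take uniform marginals. Choose nonzero smooth functions $\chi_1,\chi_2$ with mean zero and compact support in the open unit cubes. Put $\chi=\varepsilon\chi_1\otimes\chi_2$ and $h_n(z)=\chi(n^{1/d}z)$. Then $\|h_n\|_{H^s}^2\le C\varepsilon^2n^{2s/d-1}$. For small fixed $\varepsilon$, both $1$ and $g=1+h_n$ give parameters in $\Theta_s$. We restrict both experiments to these two.

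We first find the limit of $\mathbf G_n$. Under $g$, the unpaired samples have density $\operatorname{per}(g)/n!$ relative to $\mathbb P_X^n\otimes\mathbb P_Y^n$. Write $h_n(x_i,y_j)=u_iv_j$. With $e_l$ the elementary symmetric polynomials, this density equals

$$\sum_{l=0}^n\binom nl^{-1}e_l(u)e_l(v).$$

The terms are orthogonal, with second moments $\|h_n\|_{L^2}^{2l}$. So the density tends to one in $L^2$, and we may treat the two samples as independent.

Let $\varphi=\log\bar g-\log g$. Since $\varphi$ is additive and $\bar g$ is balanced,

$$c\|\varphi\|_2^2\le\frac1n\sum_e(\bar g-g)_e\varphi_e=\frac1n\sum_e(1-g)_e\varphi_e\le\|\mathcal P_1(g-1)\|_2\,\|\varphi\|_2.$$

Computing the variances of the row and column averages gives $\mathbb E\|\mathcal P_1(g-1)\|_2^2\le2\|h_n\|_{L^2}^2\to0$. Hence $\|\sqrt{\bar g}-\sqrt g\|_2\to0$ in probability.

The variable $4\|\sqrt g-1\|_2^2$ has mean $\beta^2=4\int(\sqrt{1+\chi}-1)^2>0$. Its variance is $O(n^{-d_1/d}+n^{-d_2/d})$. Thus $\mathbf G_n$ converges to the experiment $\{\mathcal N(0,1),\mathcal N(\beta,1)\}$, whose likelihood ratio has no atoms.

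In $\mathbf E_n$, the likelihood ratio equals one whenever no pair falls in the support of $h_n$. This has probability at least $(1-1/n)^n\to e^{-1}$. Convergence of binary experiments in Le Cam distance implies weak convergence of their likelihood ratios (Le Cam and Yang, 2000, Chapter 3). Therefore $\liminf_n\Delta(\mathbf E_n,\mathbf G_n)>0$.

*Part 2.* Let $\mathcal X=\mathcal Y=\{1,2,\dots\}\times\{-1,1\}$, and give each point $(j,\pm1)$ mass $2^{-j-1}$. Take $k(z,z')=1\{z=z'\}$ and $p=1$. For $n=4^j$ set

$$h_n((l,t),(l',t'))=\varepsilon tt'\,1\{l=l'=j\}.$$

Then $\|h_n\|_{\mathcal H}=2\varepsilon$, so (2) holds for small $\varepsilon$. The function $h_n$ is a product of two centered factors, each supported on a set of mass $n^{-1/2}$. The preceding argument applies along $n=4^j$, with $\beta^2=2\sum_\pm(\sqrt{1\pm\varepsilon}-1)^2$. ∎
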